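\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,bm}

\begin{document}

\title{Loop Calculus as Invariance of a Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a model of binary spins with non-negative factors on a finite graph, we show that the loop
series of Chertkov and Chernyak equates the traces of one matrix in two orthonormal bases. The
diagonal lists the weights of the spin configurations in the first basis, and the weights of the
loops in the second. This proves the series around any Belief Propagation solution with finite
fields, with no gauge identity to verify and no product to expand. A one-parameter variation
extends the proof to every local minimum of the Bethe free energy at which no spin is frozen.
\end{abstract}

\maketitle

Many problems of statistical physics and error correction come down to computing a partition
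function on a finite graph. On a tree this is done exactly by the method of Bethe and Peierls
\cite{Bethe,Peierls}, known in coding theory \cite{Gallager} as Belief Propagation (BP). On other
graphs BP is an approximation. It can be formulated through equations for local fields, or through
a variational principle \cite{YFW}.

Chertkov and Chernyak \cite{CC,CC2} found the error of this approximation exactly, as a finite sum
over the subgraphs that have no vertex of degree one. Their formula has been rederived many times.
The simplest proofs known to us, discussed at the end of this Letter, follow a common plan. A local
object, attached either to an edge \cite{CC,FV,XZ,Mori,Evenbly} or to a factor \cite{SWW,WF}, is
written as a suitable sum. The product of these sums is multiplied out, and the resulting terms are
evaluated. Can one do without this expansion? One can, because a graph has exactly as many sets of
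edges as it has configurations of edge spins. The two label two bases of the same space, and the
loop formula says that a trace is the same in both.

We first fix the model and the meaning of a BP solution, and state the formula. We then derive it
by exhibiting the matrix and reading off its two diagonals. That completes the proof of the theorem
of \cite{CC}. A separate short argument treats beliefs that are specified variationally. We close
by comparing the derivation with earlier ones and crediting its ingredients.

{\bf Model and BP solution.} Let $\Gamma$ be a finite graph with edge set $E$. Each edge $e$
carries a spin $\sigma_e=\pm1$. We write $e\ni a$ when the vertex $a$ is an end of $e$, and
${\bm\sigma}_a=\{\sigma_e;e\ni a\}$. Given non-negative factors $f_a$, the partition function is
\begin{equation}
 Z=\sum_{\bm\sigma}\prod_a f_a({\bm\sigma}_a).
 \label{Z}
\end{equation}
Finite real fields $\eta_{ae}$, one for each end of each edge, define probability distributions, or
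beliefs, at the vertices $a$ and on the edges $e=(a,c)$:
\begin{eqnarray}
 b_a({\bm\sigma}_a)&=&z_a^{-1}f_a({\bm\sigma}_a)\prod_{e\ni a}\exp(\eta_{ae}\sigma_e),
 \nonumber\\
 b_e(\sigma_e)&=&z_e^{-1}\exp(\eta_{ae}\sigma_e)\exp(\eta_{ce}\sigma_e).
 \label{beliefs}
\end{eqnarray}
Here $z_a,z_e>0$ are normalizing constants. The fields form a BP solution if the beliefs are
consistent, meaning that $b_e$ is the marginal of $b_a$ whenever $e\ni a$. Equivalently, the mean
of $\sigma_e$ under $b_a$ is $\tanh(\eta_{ae}+\eta_{ce})$, which is how the BP equations are
written in \cite{CC}. The BP partition function is
\begin{equation}
 Z_0=\prod_a z_a\Big/\prod_e z_e .
 \label{Z0}
\end{equation}

{\bf Loop formula.} Let $m_e$ be the mean of $\sigma_e$ under $b_e$. Since $b_e$ is positive, the
variance $1-m_e^2$ is positive. For any set of edges $C\subseteq E$ put
\begin{eqnarray}
 \mu_a(C)&=&\sum_{{\bm\sigma}_a}b_a({\bm\sigma}_a)\prod_{e\in C,\ e\ni a}(\sigma_e-m_e),
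 \label{mu}\\
 r(C)&=&\frac{\prod_a\mu_a(C)}{\prod_{e\in C}(1-m_e^2)}.
 \label{r}
\end{eqnarray}
A vertex not touched by $C$ has $\mu_a(C)=1$, so only the vertices of $C$ matter in
Eq.~(\ref{r}). A generalized loop is a non-empty $C$, not necessarily connected, in which no vertex
has degree one. The theorem of \cite{CC} states that, for every BP solution,
\begin{equation}
 Z=Z_0\Big(1+\sum_{\text{generalized loops }C}r(C)\Big).
 \label{series}
\end{equation}

{\bf Derivation by a trace.} Put $\pi({\bm\sigma})=\prod_e b_e(\sigma_e)$. Each exponential in
Eq.~(\ref{beliefs}) occurs once in $\prod_a b_a$ and once in $\pi$, so
\begin{equation}
 \frac{\prod_a b_a({\bm\sigma}_a)}{\pi({\bm\sigma})}=\frac{\prod_a f_a({\bm\sigma}_a)}{Z_0}.
 \label{ratio}
\end{equation}
Orient the edges arbitrarily. Given two configurations ${\bm\sigma}$ and ${\bm\tau}$, let
${\bm x}_a$ consist of the spins $\sigma_e$ on the edges leaving $a$ and the spins $\tau_e$ on the
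edges entering $a$. Define a matrix $T$, and a vector $\psi_C$ for each $C\subseteq E$, by
\begin{eqnarray}
 T({\bm\sigma},{\bm\tau})&=&\frac{\prod_a b_a({\bm x}_a)}{\sqrt{\pi({\bm\sigma})\pi({\bm\tau})}},
 \label{T}\\
 \psi_C({\bm\sigma})&=&\sqrt{\pi({\bm\sigma})}\,\prod_{e\in C}\frac{\sigma_e-m_e}{\sqrt{1-m_e^2}}.
 \label{psi}
\end{eqnarray}
Under $\pi$ the fractions in Eq.~(\ref{psi}) are independent, with mean zero and variance one.
Hence the $\psi_C$ are orthonormal. There are $2^{|E|}$ of them, so they form a basis.

The diagonal element $T({\bm\sigma},{\bm\sigma})$ is the left side of Eq.~(\ref{ratio}). In the
diagonal element for $\psi_C$ the factors $\sqrt{\pi}$ cancel:
\begin{equation}
 \langle\psi_C,T\psi_C\rangle=\sum_{{\bm\sigma},{\bm\tau}}\prod_a b_a({\bm x}_a)
 \prod_{e\in C}\frac{(\sigma_e-m_e)(\tau_e-m_e)}{1-m_e^2}.
 \nonumber
\end{equation}
Every spin $\sigma_e$ or $\tau_e$ belongs to exactly one ${\bm x}_a$. The sum therefore factorizes
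over the vertices, and by Eq.~(\ref{mu}) it equals $r(C)$. Taking the trace of $T$ in the two bases
gives
\begin{equation}
 \frac{Z}{Z_0}=\sum_{\bm\sigma}T({\bm\sigma},{\bm\sigma})
 =\sum_{C\subseteq E}\langle\psi_C,T\psi_C\rangle=\sum_{C\subseteq E}r(C).
 \label{trace}
\end{equation}
The empty set contributes $1$. If $e$ is the only edge of $C$ at a vertex $a$, then $\mu_a(C)$ is
the mean of $\sigma_e-m_e$ under $b_a$, which is zero by consistency. The remaining sets are the
generalized loops, and Eq.~(\ref{series}) is proved.

{\bf Variational formulation.} BP is also described in \cite{CC,YFW} through the Bethe free energy
\begin{equation}
 {\cal F}(b)=\sum_a\sum_{{\bm\sigma}_a}b_a\ln\frac{b_a}{f_a}-\sum_e\sum_{\sigma_e}b_e\ln b_e .
 \label{F}
\end{equation}
It is defined on admissible beliefs, that is, consistent probability distributions with $b_a=0$
wherever $f_a=0$. Terms with a vanishing belief are omitted. For a BP solution, substituting
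Eq.~(\ref{beliefs}) into the logarithms gives $Z_0=\exp(-{\cal F})$, because the terms
$\eta_{ae}m_e$ cancel. We now show that Eq.~(\ref{series}) holds, with $Z_0=\exp(-{\cal F}(b))$, at
every local minimum $b$ of ${\cal F}$ that has no frozen spin, meaning $|m_e|<1$ for all $e$. This
condition keeps the denominators in Eq.~(\ref{r}) non-zero. We do not assume that $b$ comes from
fields.

Apart from consistency and $b_e>0$, the derivation used only Eq.~(\ref{ratio}). It is thus enough
to prove that equation for each fixed ${\bm\sigma}$. If some $f_a({\bm\sigma}_a)=0$, both sides
vanish. Otherwise the beliefs $\delta$ concentrated on ${\bm\sigma}$ are admissible, and so is
$b^t=(1-t)b+t\delta$ for $0\le t\le1$. Suppose that $k\ge1$ of the numbers $b_a({\bm\sigma}_a)$
were zero. Each would contribute $t\ln t+O(t)$ to Eq.~(\ref{F}), while all other terms are smooth
at $t=0$. Then ${\cal F}(b^t)-{\cal F}(b)=kt\ln t+O(t)$ would be negative for small $t>0$,
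contradicting minimality. So all $b_a({\bm\sigma}_a)$ are positive, and $b^t$ is admissible for
small $t$ of either sign. The derivative of ${\cal F}(b^t)$ at $t=0$ must therefore vanish. As each
$\delta_a-b_a$ and $\delta_e-b_e$ sums to zero, this reads
\begin{eqnarray}
 0&=&\sum_{a}\sum(\delta_a-b_a)\ln\frac{b_a}{f_a}-\sum_e\sum(\delta_e-b_e)\ln b_e
 \nonumber\\
 &=&\ln\frac{\prod_a b_a({\bm\sigma}_a)}{\pi({\bm\sigma})\prod_a f_a({\bm\sigma}_a)}-{\cal F}(b),
 \nonumber
\end{eqnarray}
where the inner sums run over the local states of positive belief. This is Eq.~(\ref{ratio}),
including the value of the constant $Z_0$.

Such a minimum need not have finite fields. Take a triangle in which $f_1$ and $f_2$ are the
indicators that their two spins agree, and $f_3=1$ except that $f_3(-,+)=0$. Consistency makes the
three edge beliefs equal, which forces $b_3(+,-)=b_3(-,+)=0$. Since $f_3(+,-)=1$, no finite fields
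solve the BP equations. Yet ${\cal F}=0$ on all admissible beliefs, so each of them is a minimum.
For any common magnetization $m$ with $|m|<1$, the only loop has $\mu_a=1-m^2$ and $r=1$.
Equation~(\ref{series}) gives the correct value $Z=2$.

{\bf Comments and Conclusions.} Let us compare the derivation with the two families of short
proofs. The original one \cite{CC} doubles the spins, and uses an identity for hyperbolic functions
to split the constraint between the two copies into a BP part and a remainder. It then multiplies
out over the edges and converts the terms to beliefs. The splitting was later expressed through
local changes of basis \cite{tower,FV,Mori}, auxiliary distributions \cite{XZ}, and projectors
\cite{Evenbly,Midha}. The projector version is very brief, but it leaves each loop weight as a
tensor contraction. To reach the explicit weights (\ref{r}), the remainder must still be computed
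in terms of the beliefs.

The second family is the closest to this Letter. Sudderth, Wainwright and Willsky \cite{SWW}, and
similarly Watanabe and Fukumizu \cite{WF}, start from the analogue of Eq.~(\ref{ratio}) for spins
placed at the nodes. They expand each local ratio of beliefs in centered spins and identify the
coefficients. They then multiply these expansions together and average the result term by term
under the product measure.

In the present proof nothing is decomposed locally and nothing is multiplied out. The weight $r(C)$
appears in its final form as a matrix element, directly from the definition of $\mu_a$. The sum over
subgraphs is the sum in the trace. The algebra of the earlier proofs is replaced by the fact that
$2^{|E|}$ orthonormal vectors span a space of dimension $2^{|E|}$. Written in coordinates, that
fact is equivalent to the product of the edge identities of \cite{CC}, but it never has to be
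written in coordinates. In the variational setting the proof also dispenses with Lagrange
multipliers, with the passage to fields, and with a separate evaluation of ${\cal F}$ at the
solution.

The individual ingredients are not new. Equation~(\ref{ratio}) is the reparameterization property
of Wainwright, Jaakkola and Willsky \cite{WJW}, and its validity at interior stationary points of
${\cal F}$ is well known, see \cite{YFW,Mori}. Its use for the loop series, along with centered
spins under the product measure, is due to \cite{SWW}. The basis (\ref{psi}) is, up to the factor
$\sqrt{\pi}$, that of Bahadur \cite{Bahadur}, also called the biased Fourier basis
\cite{ODonnell}. The two copies of each spin, and the reason why degree-one vertices drop out, come
from \cite{CC}. Reading a closed network as a trace is standard \cite{FV}, and transfer matrices
along a single cycle have been used to analyze BP \cite{Weiss} and individual loop weights
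\cite{Mori,Evenbly}. What we have not seen before is the identification of the whole series, on an
arbitrary graph, with the diagonal of one matrix, or the derivation of Eq.~(\ref{ratio}) by varying
the beliefs toward a single configuration.

Finally, the binary alphabet entered the trace argument only through the choice of basis. For any
finite alphabet, suppose that consistent beliefs with $b_e>0$ satisfy Eq.~(\ref{ratio}). On each
edge choose a real basis of functions that is orthonormal under $b_e$ and contains the constant
$1$. Products of one function per edge, multiplied by $\sqrt{\pi}$, replace the $\psi_C$. Each
diagonal element of $T$ again factorizes over the vertices, and it vanishes if some vertex meets
exactly one edge with a non-constant function. The same trace thus yields the known extension of
the loop series to larger alphabets \cite{tower,Mori}.

\end{document}
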